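# A SECOND MOMENT THRESHOLD IN THE RATE OF CONVERGENCE FOR NONLINEAR SAMPLING STATISTICS

Claude

*Autonomous unpublished manuscript*

The Berry–Esseen bound of Bolthausen and Götze for nonlinear sampling statistics is known to be false. Its proof overlooks a covariance between the increments of the linear part and those of the remainder. We show that restoring this covariance does not save the bound. For every $p<2$ and every sampling proportion, we construct statistics for which the covariance and the increments tend to zero, while the error is as large as Markov's inequality for the $L_p$-norm of the remainder permits. For $p=2$, in contrast, a bound of the intended kind holds, with no factor growing with the sample size. In fixed dimension, for $1\le p\le2$ and linear parts with summands of size $O(n^{-1/2})$, we find the exact order of the worst error over convex sets in a stated range of the parameters.

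*AMS 2020 subject classifications.* 60F05, 62E20.

*Key words and phrases.* Berry–Esseen theorem, lower bounds, sampling statistics, Stein's method, Riesz products.

## 1. Introduction

Fix integers $k\ge1$ and $n\le N$, and let $\sigma$ be a uniform random permutation of $A_N=\{1,\dots,N\}$. A *sampling statistic* is a vector $T=t(\sigma(1),\dots,\sigma(n))\in\mathbb R^k$ with $ET=0$. Its distance from the standard normal law $\Phi$ is
$$\rho(T)\triangleq\sup\{|P(T\in A)-\Phi(A)|:A\subset\mathbb R^k\text{ convex and measurable}\}.$$
We compare $T$ with a *linear* statistic
$$T^0=\sum_{i=1}^na(i,\sigma(i)),\qquad\sum_{j=1}^Na(i,j)=0,$$
whose covariance matrix is always the identity, and we put $R\triangleq T-T^0$. The pair $(T,T^0)$ is called *regular* if $|a(i,j)|\le8(k/n)^{1/2}$ for all $i,j$.

Let $\tau_{ij}$ transpose $i$ and $j$, and write $D_{ij}S\triangleq S(\sigma\circ\tau_{ij})-S(\sigma)$. Define
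$$\beta_3\triangleq\frac1N\sum_{i\le n,\,j\le N}|a(i,j)|^3,\qquad \delta_p\triangleq\Big(\frac1{nN}\sum_{i\le n,\,j\le N}E|D_{ij}R|^p\Big)^{1/p}.$$
For convex sets, Theorem 1 of Bolthausen and Götze (1993) asserts that
$$\rho(T)\le C_k\big[\beta_3+\|R\|_1+\delta_1^{1/2}+(\delta_1\log n)^{2/3}\big],\tag{1.1}$$
without the last term if $k=1$. The remarkable feature of (1.1) is that no power of $n$ multiplies $\delta_1$. Chen and Shao (2007, Example 4.1) disproved the version for independent observations. In the bounds that have replaced it, the increments carry a factor $\sqrt n$.

The gap in the proof of (1.1) is in the expansion following Lemma 5 of that paper. There the linear statistic is replaced by $n$ times a randomly chosen summand, inside an expectation whose other factor also depends on the chosen index. To first order, what is lost is a covariance between the increments of $T^0$ and of $R$. We measure it by the random matrix
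$$\Gamma\triangleq\frac1{4N}\sum_{i,j\le N}D_{ij}T^0\,(D_{ij}R)^{\mathsf T}.$$
Its mean is $\operatorname{cov}(T^0,R)$, and it plays the part of the derivative of $R$ in the direction of $T^0$.

In the example of Chen and Shao, $R$ is a singular function of $T^0$, so this derivative is large. One may therefore hope that (1.1) becomes true once a term involving $\Gamma$ is added. Our main result shows that it does not.

**THEOREM 1.** *Let $1\le p<2$. There is a constant $C=C(k,p)$ such that, whenever $n\le N$ and $Cn^{-1/2}\le\varepsilon\le1/C$, some regular pair satisfies $\rho(T)\ge\varepsilon/C$ together with*
$$\|R\|_p\le C\varepsilon^{1+1/p},\qquad\|\Gamma\|_p\le C\varepsilon^{1+1/p}(\varepsilon\sqrt n)^{-1/2},\qquad\delta_p\le C\varepsilon n^{-1/(2p)},$$
$$\|R\|_2\le C\varepsilon,\qquad\|\Gamma\|_2+\delta_2\le C\varepsilon^{1/2}n^{-1/4}.$$

REMARK. Fix a small $\varepsilon$ and let $n\to\infty$. It follows that for $p<2$ there is no inequality
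$$\rho(T)\le C\|R\|_p+f(\beta_3,\delta_2,\|\Gamma\|_2)\tag{1.2}$$
with $f$ tending to zero at the origin, even for regular pairs. For $p=1$ and $\varepsilon=n^{-1/6}$, the error is at least of order $n^{-1/6}$, while $\|\Gamma\|_1$ and the right-hand side of (1.1) are $O(n^{-1/3})$.

The example for $p=1$ also excludes from (1.2) every Orlicz norm whose Young function is $o(x^2)$ at infinity. Indeed, $R/\varepsilon$ stays bounded in $L_2$ and tends to zero in $L_1$ as $\varepsilon\to0$.

For $p=2$, inequality (1.2) does hold for regular pairs. We state the upper bounds without assuming regularity. Extend $a$ by zero rows to an $N\times N$ array and subtract the column means. The resulting array $\tilde a$ defines the same $T^0$. Put
$$\kappa_{s,p}\triangleq\frac1N\sum_{i,j\le N}E|\tilde a(i,\sigma(i))|^s|D_{ij}R|^p .$$

**THEOREM 2.** *For every pair $(T,T^0)$,*
$$\rho(T)\le\rho(T^0)+C_k\big[\beta_3+\|R\|_2+(\|R\|_2\|\Gamma\|_2)^{1/2}+\kappa_{2,2}^{1/3}\big].\tag{1.3}$$
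*For $1\le p<2$,*
$$\rho(T)\le\rho(T^0)+C_{k,p}\big[\beta_3+\|R\|_p+\|R\|_p^{1-1/p}\|\Gamma\|_p^{1/p}+\kappa_{1,p}^{1/p}\big].\tag{1.4}$$
*For $1\le p\le2$ one also has the Markov bound*
$$\rho(T)\le\rho(T^0)+C_{k,p}\big[\beta_3+\|R\|_p^{p/(p+1)}\big].\tag{1.5}$$

For regular pairs $\beta_3$ is of order $n^{-1/2}$, and
$$\rho(T^0)\le C_kn^{-1/2},\qquad\kappa_{1,p}\le C_k\sqrt n\,\delta_p^p,\qquad\kappa_{2,2}\le C_k\delta_2^2.\tag{1.6}$$
The first inequality is Lemma A1 of the Appendix. The others hold because $D_{ij}R=0$ when $i,j>n$. Thus (1.3) gives the rate $n^{-1/2}$ for regular pairs as soon as $\|R\|_2+\|\Gamma\|_2=O(n^{-1/2})$ and $\delta_2=O(n^{-3/4})$.

These bounds are of the exact order. Let $\rho_p(B,G,\delta)$ be the supremum of $\rho(T)$ over all regular pairs, for given $k,n,N$, with $\|R\|_p\le B$, $\|\Gamma\|_p\le G$ and $\delta_p\le\delta$.

**THEOREM 3.** *Let $1\le p\le2$, $n_0(k)\le n\le N$, $B\le1$ and $0<\delta\le B\le G\le\sqrt n\,\delta$. Up to factors depending only on $k$ and $p$,*
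$$\rho_p(B,G,\delta)\asymp n^{-1/2}+\min\big\{B^{p/(p+1)},\ B^{1-1/p}G^{1/p}+\omega_p\big\},$$
*where*
$$\omega_p=n^{1/(2p)}\delta\quad\text{for }p<2,\qquad\omega_2=\delta^{2/3}.$$

REMARK. The exponent of $n$ in $\omega_p$ decreases to $1/4$ as $p\uparrow2$ and then jumps to $0$. The conditions $\delta\le B$ and $G\le\sqrt n\,\delta$ reflect the inequalities $\delta_p\le2\|R\|_p$ and $\|\Gamma\|_p\le C_k\sqrt n\,\delta_p$, which hold for all regular pairs. The condition $B\le G$ is a restriction.

Now let $T$ be a centered function of independent variables $X=(X_1,\dots,X_n)$. Let $T^0=\sum\xi_i$ have identity covariance, with centered $\xi_i=f_i(X_i)$. Write $D_iS$ for the change in $S$ when $X_i$ is replaced by an independent copy, and set
$$\beta_3=\sum E|\xi_i|^3,\qquad\delta_p^p=\frac1n\sum E|D_iR|^p,\qquad\kappa_{s,p}=\sum E|\xi_i|^s|D_iR|^p,$$
$$\Gamma=\frac12\sum E\big(D_iT^0(D_iR)^{\mathsf T}\mid X\big).$$
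Here regularity means $|\xi_i|\le8(k/n)^{1/2}$.

**THEOREM 4.** *With these definitions, Theorems 1–3 hold for independent observations. The laws of the $X_i$ are part of the choice in Theorem 1 and of the supremum in Theorem 3.*

For independent observations, the bounds of Chen and Shao (2007), Shao and Zhou (2016), Shao and Zhang (2022) and Cai, Yang and Zhang (2026) control the increments through sums such as $\sum E|\xi_i||D_iR|$, or through their $L_2$ analogues. The case $p=1$ of (1.4) is of this type. Like the classical estimate (1.5), it is included only to complete Theorem 3. For regular pairs and fixed $k$, (1.3) improves on the resulting bound $n^{-1/2}+\|R\|_2+\sqrt n\,\delta_2$ by allowing cancellation inside $\Gamma$. Theorem 1 shows that with first moments such cancellation gains nothing. Jing, Liu, Wang and Zhou (2026) obtain sharper bounds for symmetric statistics of bounded Hoeffding order. We do not restrict the order, and we do not study the dependence on $k$.

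The upper bounds adapt the concentration method of Chen and Shao (2007) and Chen and Fang (2011) to the exchangeable pairs of Stein (1986). The example is a lacunary product in the manner of Riesz. Its mechanism resembles that of difference schemes which are stable in $L_2$ and in no other $L_p$ [Brenner, Thomée and Wahlbin (1975)]. When $T^0$ is a normalized sum of independent signs, $\Gamma=0$ means that $R$ is harmonic in the sense of Filmus and Mossel (2019). They show that harmonic polynomials of degree $o(\sqrt n)$ have nearly the same law on a central level set of $T^0$ as on the whole cube. Our remainder is almost harmonic, yet its $L_p$ mass concentrates on a small fraction of the level sets.

Section 2 contains two lemmas. The example is constructed in Section 3, and Theorem 2 is proved in Section 4. Section 5 deduces Theorems 3 and 4, and the Appendix treats linear statistics.

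## 2. Preliminary lemmas

The letter $c$ denotes positive constants depending at most on $k$ and $p$, and $Z$ has law $\Phi$.

All our examples are built on a discrete cube. Put $m=\lfloor n/(2k)\rfloor$ and $h=2m^{-1/2}$. Let $x$ be uniform on $\{-1,1\}^m$, and let $w=m^{-1/2}\sum x_i$. We write $\mathbb P$ and $\mathbb E$ for this uniform law. By Stirling's formula, each possible value $u$ of $w$ satisfies
$$\mathbb P(w=u)\le che^{-u^2/4},\qquad\text{and}\qquad\mathbb P(w=u)\ge h/c\ \text{ if }|u|\le2.\tag{2.1}$$
The mean and variance of the hypergeometric law give, for $K\subset A_m$,
$$\mathbb E\Big(\Big(\sum_{i\in K}x_i\Big)^2\Bigm|w\Big)\le|K|(1+w^2).\tag{2.2}$$
Let $x^i$ be $x$ with its $i$th sign reversed. For a real function $r$ on the cube, $\|r\|_p$ refers to $\mathbb P$, and
$$\partial r\triangleq\frac1{2\sqrt m}\sum_ix_i\big(r(x)-r(x^i)\big),\qquad\Delta_p(r)^p\triangleq\frac1m\sum_i\mathbb E(1+|w|)^2|r(x^i)-r(x)|^p.$$

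**LEMMA 1.** *Let $n_0(k)\le n\le N$. To each $r$ there corresponds a regular pair such that, for $1\le p\le2$,*
$$\|R\|_p\le c\|r\|_p,\qquad\delta_p\le c\Delta_p(r),\qquad\|\Gamma\|_p\le c\big(\|\partial r\|_p+\Delta_p(r)\big),$$
*and, for $0<z\le2$ and an absolute constant $c_0>0$,*
$$\rho(T)\ge c_0\,\mathbb P(|w|\le z<|w+r|)-c\,\mathbb P(|w+r|\le z<|w|)-c\big(\|r\|_1^2+n^{-1/2}\big).\tag{2.3}$$
*For $r=0$ one has $\rho(T)\ge n^{-1/2}/c$.*

PROOF. Let $\chi=1$ on $\lfloor N/2\rfloor$ elements of $A_N$ and $\chi=-1$ on the others. Its average satisfies $|\bar\chi|\le1/N$. Put $x_i=\chi(\sigma(i))$ for $i\le N$. Divide $A_{km}$ into $k$ consecutive blocks of length $m$, and let $S_l$ be $m^{-1/2}$ times the sum of the $x_i$ in block $l$. The covariance matrix $\Lambda$ of $S=(S_1,\dots,S_k)$ has entries
$$(1-\bar\chi^2)\,\frac{N1_{\{l=l'\}}-m}{N-1}.$$
Since $km\le N/2$, its eigenvalues lie in $[1/4,2]$. Evaluate $r$ on the first block and define the regular pair
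$$T^0=\Lambda^{-1/2}(S-ES),\qquad R=\Lambda^{-1/2}e_1(r-Er).$$

For $s\le N/2$, the law of $(x_1,\dots,x_s)$ has density
$$\frac{P(\operatorname{Bin}(N-s,\frac12)=\lfloor N/2\rfloor-s_+)}{P(\operatorname{Bin}(N,\frac12)=\lfloor N/2\rfloor)}$$
with respect to the uniform law, where $s_+$ counts the plus signs. This density is at most $c$. It is at least $c_0$ if $s=m$ and $|S_1|\le2$. The bound on $\|R\|_p$ follows. So does the bound on $\delta_p$, because a transposition reverses at most two signs.

A transposition changes both $S_l$ and $r$ only if it exchanges a position $i$ of the first block with a position $j\in K_l$ carrying the opposite sign. Here $K_1=A_N\setminus A_m$, and $K_l$ is block $l$ for $l\ge2$. The number of such $j$ is $(|K_l|-x_i\sum_{K_l}x_j)/2$, and $|\sum_{K_l}x_j|\le1+\sqrt m|S_l|$. The change in $S_l$ is $-hx_i$ for $l=1$ and $hx_i$ otherwise. Hence
$$\Big|\frac1{4N}\sum_{i,j}D_{ij}S_l\,D_{ij}r\Big|\le|\partial r|+\frac{1+|S_l|}m\sum_{i\le m}|r(x^i)-r(x)|.$$
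Under the uniform law on $km$ signs the blocks are independent, so the density bound gives the estimate for $\Gamma$.

The event $|S_1+r|\le z$ says that $T$ belongs to a slab. The normal measure of this slab is $f(ES_1+Er)$, where $f(u)=P(|\Lambda_{11}^{1/2}Z_1+u|\le z)$. The function $f$ is even and $|f''|\le c$. Using Lemma A1 in the second step,
$$f(ES_1+Er)\ge f(ES_1)-c(\|r\|_1^2+N^{-1})\ge P(|S_1|\le z)-c(\|r\|_1^2+n^{-1/2}).$$
Subtracting $P(|S_1+r|\le z)$ and applying the two density bounds gives (2.3). Finally, $S_1$ has an atom of size at least $h/c$, whereas hyperplanes have normal measure zero. $\square$

For the upper bounds write $W=T^0$. Let $(I,J)$ be uniform on $A_N^2$ and independent of $\sigma$. Put $\sigma'=\sigma\circ\tau_{IJ}$, $D=D_{IJ}$ and $V=DW$. A prime denotes evaluation at $\sigma'$. Given $(I,J)$, the pair $(\sigma,\sigma')$ is exchangeable. We have
$$V=\tilde a(I,\sigma(J))+\tilde a(J,\sigma(I))-\tilde a(I,\sigma(I))-\tilde a(J,\sigma(J)),\tag{2.4}$$
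and the same formula holds with $a$ extended by zero rows. Consequently
$$E(V\mid\sigma)=-\frac2NW,\qquad\frac N4EVV^{\mathsf T}=\mathrm{id},\qquad NE|V|^3\le64\beta_3.\tag{2.5}$$
In particular $\beta_3\ge N^{-1/2}/c$. Note also that $\Gamma=\frac N4E(V(DR)^{\mathsf T}\mid\sigma)$.

Call $F:\mathbb R^k\to\mathbb R^k$ *admissible at scale $t$* if it is the gradient of a convex function, $|F|\le1$, and its Lipschitz constant is at most $1/t$. For such $F$,
$$0\le Y_F\triangleq\frac N4V\cdot\big(F(W')-F(W)\big)\le N\min\{|V|,|V|^2/t\}.\tag{2.6}$$

**LEMMA 2.** *There are a constant $c_1=c_1(k)$ and an event $\Omega_0$, determined by $\sigma$, with $P(\Omega_0^c)\le c\beta_3^2$ and the following property. Let $A$ be convex with nonempty boundary, let $d=\operatorname{dist}(W,\partial A)$, and let $t\ge c_1\beta_3$. Then some $F_t$, admissible at scale $t$, satisfies*
$$1_{\Omega_0}1_{\{d\le t\}}\le ct\,E(Y_{F_t}\mid\sigma).$$

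PROOF. We may assume $N\ge4$, since otherwise $\Omega_0=\emptyset$ will do. Put
$$Q=\frac N4E\big(VV^{\mathsf T}1_{\{|V|\le64\beta_3\}}\mid\sigma\big),\qquad\Omega_0=\{\|Q-\mathrm{id}\|_{\mathrm{op}}\le1/2\}.$$
By (2.5), $\|EQ-\mathrm{id}\|_{\mathrm{op}}\le1/4$. For a unit vector $e$, write $e^{\mathsf T}Qe=(4N)^{-1}\sum X_{ij}$. The variable $X_{ij}$ depends only on $(\sigma(i),\sigma(j))$. Moreover $0\le X_{ij}\le c\beta_3^2$ and $\sum EX_{ij}\le4N$.

Each index pair meets at most $4N$ others, so overlapping pairs contribute at most $c\beta_3^2$ to the variance of $e^{\mathsf T}Qe$. For disjoint pairs, comparing the joint law with the product law gives $EX_{ij}X_{i'j'}\le(1+c/N)EX_{ij}EX_{i'j'}$. These pairs contribute at most $c/N\le c\beta_3^2$. Chebyshev's inequality and polarization yield $P(\Omega_0^c)\le c\beta_3^2$.

Let $\psi(y)=E\operatorname{dist}(y+tZ,A)$ and $F_t=\nabla\psi$. The distance to $A$ is convex and 1-Lipschitz. Hence $F_t$ is admissible at scale $t$, and $|\nabla^3\psi|\le c/t^2$. We claim that
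$$\operatorname{tr}\nabla^2\psi(y)\ge1/(ct)\qquad\text{if }\operatorname{dist}(y,\partial A)\le t.\tag{2.7}$$
By translation and scaling, take $y=0$ and $t=1$. A supporting hyperplane provides $b$ and $e$ with $|b|\le1$ and $|e|=1$ such that $u=\operatorname{dist}(\cdot,A)$ satisfies
$$u(b)=0,\qquad u(y')\ge(e\cdot(y'-b))_+\quad\text{for all }y'.$$
The convex 1-Lipschitz functions having these properties for some such $b,e$ form a compact set under locally uniform convergence. None is affine, so the Laplacian of each is a nonzero positive measure. Its Gaussian integral $Eu(Z)(|Z|^2-k)$ is therefore positive, and it is continuous in $u$. This proves (2.7).

Since $Y_{F_t}\ge0$, we may discard the steps with $|V|>64\beta_3$. Taylor's formula then gives
$$E(Y_{F_t}\mid\sigma)\ge\operatorname{tr}\big(\nabla^2\psi(W)Q\big)-c\beta_3t^{-2}\operatorname{tr}Q.$$
On $\Omega_0\cap\{d\le t\}$ this is at least $1/(ct)$, provided $c_1$ is large enough. $\square$

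## 3. Proof of Theorem 1

By Lemma 1, we need a function $r$ of size $\varepsilon$ whose $L_p$ mass lies mostly on a set of values of $w$ of probability $O(\varepsilon)$. A function of $w$ alone would have $\partial r$ larger than $r$ by a factor $1/\varepsilon$.

We use a product of oscillating factors instead. The phase of each factor is an integer counter minus a multiple of $w$. The counters are arranged to keep pace with $w$ on average, which makes $\partial r$ small. Because they are integers, the modulus of the product still depends on $w$. This dependence leaves the second moment unchanged and strongly affects all lower moments.

We may assume that $\varepsilon=2^{-L}$. By taking $C$ large, we may also assume that $\varepsilon$ and $\theta\triangleq h/\varepsilon$ are as small as we wish. Let
$$\varphi(t)\triangleq\cos(\pi t/2)-\sin(\pi t/2).$$
Then
$$\varphi(t)^2=1-\sin\pi t,\qquad\varphi'(t)=\frac\pi2\varphi(t+1).\tag{3.1}$$
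If $0\le\alpha\le1/2$ and $q/(1-q)=\tan(\pi\alpha/2)$, then $q\le2\alpha$ and
$$(1-q)\varphi(t-\alpha)+q\varphi(t+1-\alpha)=(1-q)\varphi(t+\alpha)+q\varphi(t-1+\alpha).\tag{3.2}$$
To see this, note that $\varphi(t)=\operatorname{Re}((1+\mathrm i)e^{\mathrm i\pi t/2})$. The two sides multiply the exponential by $e^{-\mathrm i\pi\alpha/2}(1-q+\mathrm iq)$ and by its conjugate, and this number is real.

Take a family of frequencies $(\nu_j)_{j\in\mathscr J}$ in which $2^{L-l}$ occurs $l^2$ times, for $1\le l\le L$. Thus $\sum\nu_j\le6/\varepsilon$. For $s\in\mathbb Z^{\mathscr J}$ and $u\in\mathbb R$ put
$$\Theta(s,u)\triangleq\prod_{j\in\mathscr J}\varphi(s_j-\nu_ju).$$
Let $q_j$ correspond to $\alpha=\nu_jh$ in (3.2). Let $q(v)$, $v\in\{0,1\}^{\mathscr J}$, be the law of independent Bernoulli variables with means $q_j$. Since $q_j\le2^{1-l}\theta$ when $\nu_j=2^{L-l}$,
$$\sum_{v\ne0}q(v)\le12\theta,\qquad\sum_{v\ne0}\sqrt{q(v)}\le\prod_j(1+\sqrt{q_j})-1\le c\sqrt\theta.\tag{3.3}$$

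Give each coordinate $i\le m$ a label $v_i\in\{0,1\}^{\mathscr J}$. Each $v\ne0$ is used $m_v=\lfloor mq(v)\rfloor$ times, and the remaining $m_0$ coordinates get the label $0$. For $y\in\{0,1\}^{\mathscr J}$ define
$$s(x)\triangleq y+\sum_{i:\,x_i=1}v_i,\qquad g(x)\triangleq\Theta(s(x),w(x)).$$
The vector $y$ will be fixed at the end. Until then it is uniformly distributed, and $E_y$ denotes the average over it. Put
$$\Psi_p(u)\triangleq E_y|\Theta(y,u)|^p,\qquad\Psi_p^*(u)\triangleq\sup_{|u'-u|\le\varepsilon}\Psi_p(u'),\qquad M_p\triangleq\mathbb E(1+|w|)^2\Psi_p^*(w).$$

**LEMMA 3.** *We have $M_2\le4$. If $1\le p<2$ and $\gamma=p(2-p)/16$, then $M_p\le c\varepsilon$ and, for every positive integer $b$,*
$$\mathbb E\,\Psi_p(w)1_{\{2^b\varepsilon<|w|\le1/2\}}\le c\varepsilon e^{-\gamma b^2}.$$

**LEMMA 4.** *For $1\le p\le2$,*
$$E_y\|g\|_p^p\le M_p,\qquad E_y\Delta_p(g)^p\le c\theta M_p,\qquad E_y\|\partial g\|_p^p\le c\theta^{p/2}M_p.$$

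Assuming these lemmas, we finish the proof. Put $z=2^b\varepsilon$ and $r=4zg$, with $b$ to be chosen.

By (3.1), $|\varphi|=1$ on the integers and $|\varphi'|\le\pi/\sqrt2$. Therefore $|g|\ge1/2$ when $|w|\le\varepsilon/30$, and then $|w+r|>z$. By (2.1), for every $y$,
$$\mathbb P(|w|\le z<|w+r|)\ge c_2\varepsilon,\tag{3.4}$$
with an absolute constant $c_2>0$.

The event $|w+r|\le z<|w|$ requires $|r|\ge|w|-z$. Let $0<\eta<1$ and suppose that $z\le1/4$. We use (2.1) on the range $z<|w|\le z+\eta\varepsilon$. On the ranges $z+\eta\varepsilon<|w|\le1/2$ and $|w|>1/2$ we use Markov's inequality and Lemma 3. This gives
$$E_y\mathbb P(|w+r|\le z<|w|)\le c\varepsilon\big[\eta+\theta+(2^b/\eta)^pe^{-\gamma b^2}+(2^b\varepsilon)^p\big],\tag{3.5}$$
where $c$ does not depend on $b$ or $\eta$. Choose first $\eta$ small and then $b$ large. For all sufficiently small $\varepsilon$ and $\theta$, the right-hand side is then as small a multiple of $\varepsilon$ as we please.

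Consider the probability in (3.5) and the six quantities in Lemma 4 for the exponents $p$ and $2$. By Markov's inequality, there is a $y$ for which each of these seven is at most eight times its mean. Fix this $y$. For $p'\in\{p,2\}$ we then have
$$\|r\|_{p'}\le c\varepsilon M_{p'}^{1/p'},\qquad\Delta_{p'}(r)\le c\varepsilon(\theta M_{p'})^{1/p'},\qquad\|\partial r\|_{p'}\le c\varepsilon\sqrt\theta\,M_{p'}^{1/p'}.$$
Since $\theta\asymp(\varepsilon\sqrt n)^{-1}$ and $\theta^{1/p'}\le\sqrt\theta$, Lemmas 1 and 3 give all the norm bounds of the theorem. Finally, $\|r\|_1^2+n^{-1/2}\le c\varepsilon(\varepsilon+\theta)$. Hence (2.3)–(3.5) give $\rho(T)\ge c_0c_2\varepsilon/2$. $\square$

PROOF OF LEMMA 3. By (3.1), the average of $|\varphi(y_j-\nu_ju)|^p$ over $y_j$ is
$$\tfrac12\big[(1+\lambda)^{p/2}+(1-\lambda)^{p/2}\big],\qquad\lambda=\sin\pi\nu_ju.$$
For $p=2$ this equals $1$, so $M_2\le4$. For $p<2$, all nonconstant terms of its power series in $\lambda$ are nonpositive. It is therefore at most $1-2\gamma\lambda^2$, and
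$$\Psi_p(u)\le\exp\Big(-2\gamma\sum_{l=1}^Ll^2\sin^2(\pi2^{L-l}u)\Big).$$

Let $u_1,u_2,\dots$ be the binary digits of the fractional part of $u$. Say that a *change occurs at level $l$* if $u_{L-l+1}\ne u_{L-l+2}$. In that case $\sin^2(\pi2^{L-l}u)\ge1/2$.

Divide each interval between consecutive integers into $2^{L+1}$ cells according to the first $L+1$ digits. On a cell, $\Psi_p$ is at most the product of $e^{-\gamma l^2}$ over the levels at which a change occurs. Within the interval, a cell is determined by $u_1$ and this set of levels. Thus the suprema of $\Psi_p$ over these cells have sum at most
$$2\prod_{l\ge1}(1+e^{-\gamma l^2})\le c.$$
Each cell has length $\varepsilon/2$, and $h\le\varepsilon$. Applying (2.1) to the $\varepsilon$-neighborhoods of the cells and summing gives $M_p\le c\varepsilon$.

If $2^b\varepsilon<|u|\le1/2$, the first $L-b$ digits are not all equal, so a change occurs at some level $l>b$. The sum over such cells is at most $c\sum_{l>b}e^{-\gamma l^2}\le ce^{-\gamma b^2}$. This proves the last assertion. $\square$

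PROOF OF LEMMA 4. By (3.1), $|\Theta(s,u)|$ depends on $s$ only through its parities. Hence
$$E_y|\Theta(s+y,u)|^p=\Psi_p(u)\qquad\text{for all }s\in\mathbb Z^{\mathscr J}.\tag{3.6}$$
This gives the first bound.

Put $g_v^\pm=\Theta(s(x)\pm v,w\pm h)$. Then $g(x^i)=g^+_{v_i}$ if $x_i=-1$, and $g(x^i)=g^-_{v_i}$ if $x_i=1$. By (3.1), the derivative of $\Theta(s,u)$ in $u$ is $-\frac\pi2\sum_j\nu_j\Theta(s+e_j,u)$. For fixed $x$, (3.6) and Minkowski's inequality therefore yield
$$E_y|g|^p\le\Psi_p^*(w),\qquad E_y|g_v^\pm|^p\le\Psi_p^*(w),\qquad E_y|g_0^\pm-g|^p\le c\theta^p\Psi_p^*(w).\tag{3.7}$$
By (3.3), at most $12\theta m$ coordinates have a nonzero label. The second bound follows.

For the third, let $\zeta_v=\sum_{i:\,v_i=v}x_i$. Among the coordinates with label $v$, exactly $(m_v\pm\zeta_v)/2$ have the sign $\pm1$. Hence
$$4\sqrt m\,\partial g=\sum_vm_v(g_v^+-g_v^-)-\sum_v\zeta_v(g_v^++g_v^--2g).\tag{3.8}$$
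Multiplying the identities (3.2) over $j$, with $t=s_j(x)-\nu_jw$, gives the exact cancellation
$$\sum_vq(v)(g_v^+-g_v^-)=0.$$
We may thus replace $m_v$ by $m_v-mq(v)$ in the first sum of (3.8). By (3.3),
$$\sum_v|m_v-mq(v)|\le2\sum_{v\ne0}\sqrt{mq(v)}\le c\sqrt{m\theta},\qquad\sum_{v\ne0}\sqrt{m_v}\le c\sqrt{m\theta}.$$

Now take the $L_p$-norm of (3.8), first in $y$ and then in $x$ given $w$. We use (2.2) and (3.7), applying the last estimate of (3.7) to the term containing $\zeta_0$. The result is
$$\mathbb E\big(E_y|\partial g|^p\mid w\big)^{1/p}\le c(\sqrt\theta+\theta)(1+|w|)\Psi_p^*(w)^{1/p}.$$
Raising this to the power $p$ and integrating completes the proof. $\square$

## 4. Proof of Theorem 2

Let $u$ be a function of $\sigma$. By exchangeability, $E[V\cdot F(W')u]=-E[V\cdot F(W)u']$. Together with (2.5), this gives
$$EY_Fu=E[W\cdot F(W)u]-\frac N4E[V\cdot F(W)Du].\tag{4.1}$$
By Lemma 2, when $u\ge0$ the left-hand side controls the mass of $u$ near the boundary of a convex set. We shall take $u=|R|^p$. The case $p=2$ is special because the Taylor remainder of $|R|^2$ is symmetric in $R$ and $R'$.

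Write $H_p=\|R\|_p^p+\|R\|_p^{p-1}\|\Gamma\|_p$ and $\alpha=|\tilde a(I,\sigma(I))|$, so that $\kappa_{s,p}=NE\alpha^s|DR|^p$.

**LEMMA 5.** *If $F$ is admissible at scale $t$, then*
$$EY_F|R|^2\le c\big(H_2+(1+t^{-1})\kappa_{2,2}\big),$$
$$EY_F|R|^p\le c(H_p+\kappa_{1,p})\qquad(1<p<2),$$
$$EY_Fu\le c\big(Eu+NE\alpha|Du|\big)\qquad(u\ge0).$$

PROOF. By the symmetries $I\leftrightarrow J$ and $\sigma\leftrightarrow\sigma'$, each of the four entries in (2.4) has the same joint law with $|DR|$, and likewise with $|Du|$. In particular $NE|V|^s|DR|^p\le4^s\kappa_{s,p}$ for $s=1,2$.

Let $u=|R|^p$ with $1<p\le2$. The gradient of $|\cdot|^p$ is Hölder continuous of order $p-1$, so
$$Du=p|R|^{p-2}R\cdot DR+U,\qquad|U|\le c|DR|^p.$$
Conditioning on $\sigma$ shows that the first summand contributes at most $pE|R|^{p-1}|\Gamma|\le pH_p$ to the last term of (4.1). For $p<2$, the contribution of $U$ is at most $c\kappa_{1,p}$. For $p=2$ we have $U=|DR|^2$, and a second use of exchangeability gives
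$$\frac N4E[V\cdot F(W)|DR|^2]=-\frac12EY_F|DR|^2.$$
By (2.6), this is at most $c\kappa_{2,2}/t$ in absolute value. With $\kappa(t)=\kappa_{1,p}$ for $p<2$ and $\kappa(t)=\kappa_{2,2}/t$ for $p=2$, we have shown that
$$\big|EY_Fu-E[W\cdot F(W)u]\big|\le c(H_p+\kappa(t)).\tag{4.2}$$

It remains to bound $E|W|u$. The map $F_*(y)=y(1+|y|^2)^{-1/2}$ is admissible at scale $1$ and satisfies $y\cdot F_*(y)\ge|y|-1$. Hence (4.2) gives
$$E|W|u\le EY_{F_*}u+c(H_p+\kappa(1)).$$
By (2.6), $Y_{F_*}$ is at most $cN$ times the sum of $\min(|e|,|e|^2)$ over the four entries $e$ in (2.4).

Since $\tilde a$ has zero row and column sums, $N^{-1}\sum|\tilde a(i,j)|^2=k(N-1)/N\le k$. Given $\sigma$, each of the first two entries is a uniformly chosen entry of $\tilde a$. These two therefore contribute at most $cEu$ to $EY_{F_*}u$. Each of the last two is a uniformly chosen entry given $\sigma'$. Since $u\le2u'+2|DR|^p$, they contribute at most $c(Eu+\kappa(1))$. Thus $E|W|u\le c(H_p+\kappa(1))$, and (4.2) proves the first two assertions.

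For general $u\ge0$, bound the last term of (4.1) directly by $NE\alpha|Du|$, and repeat the argument with $u\le u'+|Du|$. $\square$

Let $A$ be convex with nonempty boundary, and let $d=\operatorname{dist}(W,\partial A)$. If exactly one of $T$ and $W$ lies in $A$, then $d\le|R|$. It therefore suffices to estimate $P(d\le|R|)$.

Let $c_1\beta_3\le\varepsilon\le1$. Lemma 2, and Lemma 5 with $u=1$, give $P(\Omega_0^c)+P(d\le\varepsilon)\le c\varepsilon$. Combining this with $P(|R|>\varepsilon)\le\|R\|_p^p\varepsilon^{-p}$ proves (1.5). Next,
$$1_{\{\varepsilon<d\le|R|\}}\le2\int_\varepsilon^\infty1_{\{d\le t\le2|R|\}}\frac{dt}t.$$
With $u_t=1_{\{2|R|\ge t\}}$, Lemma 2 yields
$$P(d\le|R|)\le c\varepsilon+c\int_\varepsilon^\infty EY_{F_t}u_t\,dt.\tag{4.3}$$

For $p>1$ use $u_t\le(2|R|/t)^p$ and Lemma 5. When $p=2$, the right-hand side of (4.3) is at most
$$c\big(\varepsilon+\varepsilon^{-1}H_2+\varepsilon^{-2}\kappa_{2,2}\big).$$
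The choice $\varepsilon=c_1\beta_3+H_2^{1/2}+\kappa_{2,2}^{1/3}$ gives (1.3). When $1<p<2$, it is at most
$$c\big(\varepsilon+\varepsilon^{1-p}(H_p+\kappa_{1,p})\big),$$
and $\varepsilon=c_1\beta_3+(H_p+\kappa_{1,p})^{1/p}$ gives (1.4).

For $p=1$ take $\varepsilon=c_1\beta_3$ and apply the last assertion of Lemma 5 to $u_t$. Since $\int_0^\infty u_t\,dt=2|R|$ and $\int_0^\infty|Du_t|\,dt\le2|DR|$, the integral in (4.3) is at most $c(\|R\|_1+\kappa_{1,1})$.

In each case the assertion is trivial if the chosen $\varepsilon$ exceeds $1$. $\square$

## 5. Proofs of Theorems 3 and 4

PROOF OF THEOREM 3. The upper bound follows from Theorem 2, (1.6) and $B\le G$.

The lower bound $n^{-1/2}/c$ is the case $r=0$ of Lemma 1. For the other terms we give three examples, each with error at least $\varepsilon/c$. Below, $\eta=\eta(k,p)$ is a sufficiently small constant. In each example we may assume that $\varepsilon\sqrt n$ exceeds a large constant, since otherwise $r=0$ suffices.

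*The term $\omega_p$ for $p<2$.* Apply Theorem 1 with $\varepsilon=\eta\min\{B^{p/(p+1)},n^{1/(2p)}\delta\}$. Since $B\le G$, all three constraints are satisfied.

*The term $\omega_2$.* Let $\varepsilon=\eta\delta^{2/3}$ and $f(u)=3\varepsilon1_{\{|u|\le\varepsilon\}}$. Define
$$r(x)=\chi(x)f(w),\qquad\chi(x)=\prod_{i\le m/2}x_i.$$
By (2.1), $\|r\|_2+\Delta_2(r)\le c\varepsilon^{3/2}$. With $\lambda_i=-1$ for $i\le m/2$ and $\lambda_i=1$ otherwise,
$$\partial r=\frac{wr}2-\frac{\chi}{2\sqrt m}\Big[f(w-h)\sum_{x_i=1}\lambda_i-f(w+h)\sum_{x_i=-1}\lambda_i\Big].$$
The two sums equal $(\sum\lambda_i\pm\sum\lambda_ix_i)/2$, and $|\sum\lambda_i|\le1$. Hence (2.2) gives $\|\partial r\|_2\le c\varepsilon^{3/2}$. The constraints hold because $\delta\le B\le G$. In (2.3) with $z=\varepsilon$, the first probability is at least $\varepsilon/c$ and the second is zero.

*The term containing $G$.* Let $\varepsilon=\eta\min\{B^{p/(p+1)},B^{1-1/p}G^{1/p}\}$ and $t=\max\{\varepsilon,B/G\}\le1$. Fix an odd 1-Lipschitz function $f$ which is supported in $[-3,3]$, nonnegative on $[0,3]$ and equal to $1$ on $[1,2]$. For $r=\varepsilon f(w/t)$, (2.1) gives
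$$\|r\|_p\le c\varepsilon t^{1/p}\le c\eta B,\qquad\|\partial r\|_p+\sqrt n\,\Delta_p(r)\le c\varepsilon t^{1/p-1}\le c\eta G.$$
The constraints hold because $G\le\sqrt n\,\delta$. In (2.3) with $z=2t$, the first probability is at least $\mathbb P(2t-\varepsilon<w\le2t)\ge\varepsilon/c$. The second is zero, since $|w+r|\ge|w|$.

Taking the largest of these lower bounds proves the theorem. $\square$

PROOF OF THEOREM 4. For the examples let the $X_i$ be independent signs. Lemma 1 then holds with $\Lambda=\mathrm{id}$ and density $1$, and the only nonzero entry of $\Gamma$ is $\partial r$. In place of Lemma A1 we use the bound $\rho(T^0)\le C_k\beta_3$ for independent summands [Götze (1991)].

For the upper bounds, let $X'$ arise from $X$ by resampling a uniformly chosen coordinate $I$. Then $V=\xi_I'-\xi_I$ and $E(V\mid X)=-W/n$. Replace $N/4$ by $n/2$ throughout. In Lemma 2, $e^{\mathsf T}Qe$ is now a sum of independent nonnegative terms bounded by $c\beta_3^2$, so its variance is at most $c\beta_3^2$. In Lemma 5 the four entries are replaced by $\xi_I'$ and $\xi_I$, which satisfy
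$$nE(|\xi_I'|^2\mid X)=nE(|\xi_I|^2\mid X')=k.$$
These identities and $|R|^p\le2|R'|^p+2|DR|^p$ also show that the expectations in (4.1) are finite whenever the asserted bound is finite. The remaining steps are unchanged. $\square$

## APPENDIX

The induction in Bolthausen and Götze (1993) passes through nonlinear statistics even when $T=T^0$. We therefore prove the linear estimate that we have used. The argument combines the coupling of Bolthausen (1984) with the smoothing of Götze (1991).

**LEMMA A1.** *If $|a(i,j)|\le b$ for all $i,j$, then $\rho(T^0)\le C_kb$.*

PROOF. Write $W=T^0$ and $\rho=\rho(W)$. For convex $A$ let $f_s(y)=P(\sqrt{1-s}\,y+\sqrt s\,Z\in A)$. Lemma 2.11 of Götze (1991) states that, for $0<\varepsilon\le1/2$,
$$\rho\le c\sup_A|Ef_{\varepsilon^2}(W)-\Phi(A)|+c\varepsilon.$$
The function $\psi=-\frac12\int_{\varepsilon^2}^1(f_s-\Phi(A))(1-s)^{-1}ds$ solves
$$\operatorname{tr}\nabla^2\psi(y)-y\cdot\nabla\psi(y)=f_{\varepsilon^2}(y)-\Phi(A).$$

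Suppose that the law of $Y$ is within $\rho'$ of $\Phi$ on convex sets. Differentiating the Gaussian kernel shows that $E\nabla^3f_s(Y+y)$ and $E\nabla^3f_s(Z+y)$ differ by at most $c((1-s)/s)^{3/2}\rho'$. The latter is at most $c(1-s)^{3/2}$ in norm, since $Ef_s(Z+y)=\Phi(A-\sqrt{1-s}\,y)$. Hence
$$\sup_y|E\nabla^3\psi(Y+y)|\le c(1+\rho'/\varepsilon).\tag{A1}$$

Up to four prescribed values of $\sigma$ can be imposed by successive transpositions. This produces the conditional uniform law and changes $W$ by at most $16b$. The $u$-neighborhood of the boundary of a convex set has normal measure at most $cu$ [Bhattacharya and Ranga Rao (1986), Corollary 3.2]. Thus (A1) applies to every such conditional law of $W$, with $\rho'=\rho+cb$.

Let $(K,L)$ be a uniform pair of distinct elements of $A_N$, independent of $(\sigma,I,J)$. If $I\ne J$, obtain $\sigma^*$ from $\sigma$ by imposing $\sigma^*(I)=K$ and $\sigma^*(J)=L$ in this way. Otherwise let $\sigma^*=\sigma$. Then $\sigma^*$ is uniform and independent of $(I,J)$. Put
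$$U=W(\sigma^*)-W(\sigma),\qquad V=W(\sigma^*\circ\tau_{IJ})-W(\sigma^*).$$
Taylor's formula, applied to $E\psi(W+U+V)=E\psi(W+U)$, and (2.5) give
$$E\,W\cdot\nabla\psi(W)=\frac N2\int_0^1(1-t)\,E\nabla^2\psi(W+U+tV)[V,V]\,dt.$$

The vector $V$ is a function of $(I,J,K,L)$ and is independent of $W=W(\sigma)$. Deleting $U+tV$ therefore turns the right-hand side into $E\operatorname{tr}\nabla^2\psi(W)$.

To estimate the change, condition on $I,J,K,L,\sigma(I),\sigma(J),\sigma^{-1}(K),\sigma^{-1}(L)$. This fixes $U$ and $V$ and prescribes at most four values of $\sigma$. Since $|U|+|V|\le12b$ and $NE|V|^2=4k$, (A1) yields
$$\rho\le c\varepsilon+cb\big(1+(\rho+b)/\varepsilon\big).$$
Take $\varepsilon=2cb$, with $c$ as in this inequality. If this value exceeds $1/2$, the lemma is trivial. $\square$

## REFERENCES

BHATTACHARYA, R. N. and RANGA RAO, R. (1986). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

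BOLTHAUSEN, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* **66** 379–386.

BOLTHAUSEN, E. and GÖTZE, F. (1993). The rate of convergence for multivariate sampling statistics. *Ann. Statist.* **21** 1692–1710.

BRENNER, P., THOMÉE, V. and WAHLBIN, L. B. (1975). *Besov Spaces and Applications to Difference Methods for Initial Value Problems. Lecture Notes in Math.* **434**. Springer, Berlin.

CAI, Z.-J., YANG, J.-C. and ZHANG, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

CHEN, L. H. Y. and FANG, X. (2011). Multivariate normal approximation by Stein's method: The concentration inequality approach. arXiv:1111.4073.

CHEN, L. H. Y. and SHAO, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

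FILMUS, Y. and MOSSEL, E. (2019). Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields* **175** 721–782.

GÖTZE, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* **19** 724–739.

JING, B.-Y., LIU, Y., WANG, S. and ZHOU, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

SHAO, Q.-M. and ZHANG, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* **28** 1548–1576.

SHAO, Q.-M. and ZHOU, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** 2029–2079.

STEIN, C. (1986). *Approximate Computation of Expectations.* IMS, Hayward, CA.
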